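\documentclass[a4paper,oneside]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{On the Cost of Multi-rate Sequential Data Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In multi-rate sequential data transmission, one data stream is broadcast to
finitely many receivers, and each of them must decode a prefix that grows at
its own rate. We ask what this costs, compared with a block code that delivers
the same prefixes at a single known time. We find the achievable region for
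every discrete memoryless broadcast channel with two receivers, for degraded
discrete channels and scalar Gaussian channels with any number of receivers,
and for multi-transmitter erasure networks in which any two receivers have
comparable capacity vectors or hear disjoint sets of transmitters. We then show
that, for each set of target rates, the worst-case loss over these channel
models equals the optimal competitive ratio of randomized online bidding on
that set. On every discrete memoryless or scalar Gaussian broadcast channel,
the loss is thus at most a factor $4/3$ for two rates and at most a factor $e$
in general. Neither constant can be improved.
\end{abstract}

\maketitle

\section{Introduction}

Suppose a stored video is broadcast by two transmitters, each sending one
packet per time slot. Receiver 1 hears only Transmitter 1, while Receiver 2
hears both. If the receivers are examined only at a known time $N$, the best
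plan is clear. Transmitter 1 sends the first $N$ packets and Transmitter 2
sends the next $N$, which gives the rates $(1,2)$.

Now suppose the receivers watch the video as it arrives. Whatever Transmitter 2
delivers to Receiver 2 must later be supplied to Receiver 1 by Transmitter 1,
and by then it is of no use to Receiver 2. If the rates are kept in the ratio
$1:2$, the best possible pair drops to $(3/4,3/2)$, by \cite[Theorem 19]{li}.
It is natural to ask how this loss depends on the channel, and whether it stays
bounded as receivers are added.

The model is the multi-rate sequential data transmission of Li \cite{li}. Its
block counterpart is broadcasting with degraded message sets \cite{km}, which
includes priority encoding transmission \cite{pet} and multilevel diversity
coding \cite{yz,mtd}. Li showed that nothing is lost with a single erasure
transmitter. He also solved the one-or-all networks and one family of
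three-transmitter networks, and found that his superposition codes can be
suboptimal already for two receivers. Other work on decoding deadlines concerns
a single common message \cite{sf}, inner bounds for finitely many messages
\cite{le}, or live sources with a fixed delay \cite{lh}.

We study the model on general memoryless broadcast channels.
Section~\ref{sec:two} solves the two receiver case for all finite alphabets.
The answer is the region of K\"orner and Marton \cite{km} with a correction
that depends on the ratio of the two rates. Section~\ref{sec:ordered} solves
degraded channels and laminar erasure networks, with any number of receivers.
Section~\ref{sec:cost} uses these regions to find the worst-case loss for every
set of rates. It never exceeds $e$, and it approaches $e$ both on longer
versions of the example above and on the scalar Gaussian channel.

Our converses build on the average over logarithmic time introduced in
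\cite[Section 6]{li}, and on the classical arguments of \cite{berg,gal,km}. Our
code combines Li's streams of different speeds with superposition coding. As in
\cite{sf}, a receiver accumulates mutual information over time, and as in
\cite{ks}, it uses messages that it already knows as side information. The
constant $e$ for online bidding is taken from Chrobak, Kenyon, Noga and Young
\cite{ckny}. What we add on that point is that their problem governs all codes
for sequential transmission.

\section{Formulation of the Problem}\label{sec:form}

The data $M=(M_1,M_2,\dots)$ are independent fair bits. A memoryless channel
without feedback has input $X_t$ at time $t$, and output $Y_{j,t}$ at Receiver
$j$, for $j=1,\dots,L$. We write $M^s=(M_1,\dots,M_{\lfloor s\rfloor})$, and
similarly for other sequences. Information is measured in bits, and
$H(\epsilon)$ is the binary entropy function.

Every channel in this paper is of one of two kinds. A \emph{discrete} channel
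has a finite input alphabet $\mathcal X$ and finite output alphabets. In a
\emph{Gaussian} channel, $Y_{j,t}$ is the real number $X_t$ plus Gaussian noise
of variance $\nu_j>0$, and we require $\E X_t^2\le P$ for every $t$.

The \emph{erasure networks} of \cite{li} are discrete channels. The input is
$X=(X^{(1)},\dots,X^{(d)})\in\{0,1\}^d$, with one bit for each transmitter.
Receiver $j$ has a capacity vector $\bc_j\in[0,1]^d$. Its observation
$Y_j^{(k)}$ equals $X^{(k)}$ with probability $c_{jk}$ and is erased otherwise,
independently over $k$. We put $\Sigma(\bc_j)=\sum_kc_{jk}$.

\begin{defn}[MRS code]
A \emph{multi-rate sequential code} consists of common randomness $Q$,
independent of the data and the noise, an encoder $X_t=X_t(Q,M)$, and decoders
$\widetilde M_{j,i}(Q,Y_j^N)$. A vector $\br\in(0,\infty)^L$ is
\emph{$\epsilon$-admissible at time $N$} by the code if
\[
\mathbb P\{\widetilde M_{j,i}(Q,Y_j^N)\ne M_i\}\le\epsilon
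\quad\text{for all $j$ and all }i\le N(r_j-\epsilon).
\]
\end{defn}

\begin{defn}[achievable rates]
The vector $\br$ is \emph{achievable} if, for every $\epsilon>0$, a single code
makes it $\epsilon$-admissible at all sufficiently large times. It is
\emph{block achievable} if, for every $\epsilon>0$ and every sufficiently large
$N$, some code makes it $\epsilon$-admissible at time $N$.
\end{defn}

The first notion is that of \cite{li}, for finitely many receivers. The second
is broadcasting with degraded message sets, in terms of cumulative rates and
bit errors. They differ only in whether the code may depend on $N$.

If $\theta\br$ is achievable for all $\theta\in(0,1)$, then so is $\br$. If
$n\br$ is achievable when $n$ channel uses are treated as one, then $\br$ is
achievable. Only the marginal channels matter. If Receiver $i$ is a degraded
version of Receiver $j$, then $j$ can simulate $i$, so $r_j$ may be replaced by
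$\max(r_i,r_j)$ without affecting achievability. All random variables take
values in standard Borel spaces.

\section{Layered Coding}\label{sec:code}

All our achievability results come from one code. It has several layers, each
of which runs through the whole stream at its own speed.

\begin{defn}[layered MRS code]
The parameters are speeds $0<\alpha_1<\dots<\alpha_p$, an integer $K$, and a
Markov chain $U_0\to U_1\to\dots\to U_p\to X$. For a Gaussian channel, the chain
must be jointly Gaussian with $\E X^2\le P$. Realize the chain as
\[
U_0=f_0(V_0),\qquad U_m=f_m(U_{m-1},V_m),\qquad X=f_{p+1}(U_p,V_{p+1}),
\]
where $V_0,\dots,V_{p+1}$ are independent and uniform on $[0,1]$.

Let $s_b=Kb^3$ and $K_b=s_b-s_{b-1}\ge Kb^2$. Choose $b_0$, independent of $K$,
so that $\alpha_m/\alpha_{m+1}\le s_{b-1}/s_b$ for all $m<p$ and $b>b_0$. Put
$s_{b_0}$ zeros in front of the data, and cut the result into blocks
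$B_1,B_2,\dots$ of lengths $K_1,K_2,\dots$. Layer $m$ carries $B_b$ at the times
\[
\mathcal T_{m,b}=\{t\in\mathbb N:\ s_{b-1}<\alpha_mt\le s_b\}.
\]
The common randomness consists of independent uniform variables $V_{0,t}$,
$V_{p+1,t}$ and $V_{m,t}(u)$, for $1\le m\le p$, $t\in\mathcal T_{m,b}$ and
$u\in\{0,1\}^{K_b}$. The sender puts $V_{m,t}=V_{m,t}(B_b)$ for
$t\in\mathcal T_{m,b}$, and obtains $X_t$ by running the chain on
$V_{0,t},\dots,V_{p+1,t}$.
\end{defn}

When a receiver reads layer $m$, the slower layers carry blocks that it has
already decoded, and the faster layers act as noise.

\begin{thm}\label{thm:code}
Let $0<\alpha_1\le\dots\le\alpha_p$, let $U_0\to\dots\to U_p\to X$ be as above,
and let $\theta>0$. If
\begin{equation}\label{eq:code}
\sum_{m:\,\alpha_m\ge r_j}\frac{I(U_m;Y_j|U_{m-1})}{\alpha_m}\ge\theta
\quad\text{for }j=1,\dots,L,
\end{equation}
then $\theta\br$ is achievable.
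\end{thm}

\begin{proof}
Layers of equal speed can be merged by the chain rule. We may also multiply all
speeds and rates by any positive number less than $\theta$. So it suffices to
show that $\br$ is achievable when the speeds are distinct and every sum in
\eqref{eq:code} is at least $1+2\xi$, for some $\xi>0$.

Fix $j$ and $b>b_0$. At a time in $\mathcal T_{m,b}$, every layer $m'<m$ carries
a block earlier than $B_b$, by the choice of $b_0$. In particular, the sets
$\mathcal T_{1,b},\dots,\mathcal T_{p,b}$ are disjoint. Those with
$\alpha_m\ge r_j$ have ended by time $s_b/r_j$.

Suppose first that Receiver $j$ is given the earlier blocks. Let $\varphi$
denote the conditional probability mass function, or density, of $Y_j$. At time
$\lfloor s_b/r_j\rfloor$, the receiver computes for each $u\in\{0,1\}^{K_b}$
\[
\Lambda(u)=\sum_{m:\,\alpha_m\ge r_j}\ \sum_{t\in\mathcal T_{m,b}}
\log\frac{\varphi(Y_{j,t}|V_{0,t},\dots,V_{m-1,t},V_{m,t}(u))}
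{\varphi(Y_{j,t}|V_{0,t},\dots,V_{m-1,t})},
\]
and looks for a unique $u$ with $\Lambda(u)\ge(1+\xi)K_b$.

Condition on the data. The terms of $\Lambda(B_b)$ are independent, since they
belong to different times. A term of layer $m$ has mean $I(U_m;Y_j|U_{m-1})$. It
has finite variance, because the output alphabet is finite or the variables are
jointly Gaussian. Since $|\mathcal T_{m,b}|$ is within $1$ of $K_b/\alpha_m$,
Chebyshev's inequality shows that $B_b$ fails the test with probability
$O(1/K_b)$.

For $u\ne B_b$, the variables $V_{m,t}(u)$ are independent of the transmitted
layers and of the outputs, so $\E\,2^{\Lambda(u)}\le1$. By Markov's inequality
and the union bound, some wrong $u$ passes with probability at most
$2^{-\xi K_b}$.

The actual receiver uses its own estimates of the earlier blocks. Its first
error is also an error of the receiver just analysed. So the probability that
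it ever errs is at most $\sum_{b>b_0}(O(1/K_b)+2^{-\xi K_b})=O(1/K)$. By time
$N$ it has decoded every block with $s_b\le r_jN$, and these blocks contain
$r_jN-o(N)$ data bits. Taking $K$ large proves the theorem.
\end{proof}

\section{Tools for the Converses}\label{sec:tools}

The conditions in our converses are preserved under limits $\theta\br\to\br$,
because their parameters range over compact sets. We may therefore assume that
$\lambda_0\br$ is achievable for some $\lambda_0>1$. Fix $1<\lambda<\lambda_0$
and $0<\theta<1$. Choose $\epsilon<1/2$ with $1-H(\epsilon)\ge\theta$ and
$\lambda_0r_j-\epsilon>\lambda r_j$ for all $j$. Fix a code that makes
$\lambda_0\br$ $\epsilon$-admissible at all large times.

We often use the fact that
\begin{equation}\label{eq:mono}
I(X;Y|Z,Z')\le I(X;Y|Z)\quad\text{whenever }(Z,Z')\to X\to Y.
\end{equation}
It applies when $X$ and $Y$ are the inputs and outputs at some set of times,
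and $Z,Z'$ are functions of $Q$, $M$ and the outputs at other times.

For real $t>0$ and $s\ge0$, define
\[
\delta_j(t,s)=I\bigl(X_{\lceil t\rceil};Y_{j,\lceil t\rceil}\,\big|\,
Y_j^{\lceil t\rceil-1},M^s,Q\bigr),\qquad
h_j(t,s)=\int_0^t\delta_j(u,s)\,du .
\]
By \eqref{eq:mono}, $\delta_j$ is nonincreasing in $s$, and is bounded by the
largest capacity $C$ of the $L$ channels. For integer $t$ we have
$h_j(t,s)=I(X^t;Y_j^t|M^s,Q)$. For $s<s'$, the difference $h_j(t,s)-h_j(t,s')$
is nondecreasing in $t$, and at integer $t$ it equals $I(M^{s'};Y_j^t|M^s,Q)$.
Fano's inequality, applied to each bit, gives for all large $t$
\begin{equation}\label{eq:fano}
h_j(t,s)-h_j(t,s')\ge\theta(s'-s)-1
\quad\text{whenever }0\le s<s'\le\lambda r_jt.
\end{equation}

Let $\tau$ be a random time, independent of everything else, with $\ln\tau$
uniform on $[0,T]$. In the converses, $o(1)$ refers to $T\to\infty$ with the
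code fixed. Both $\E[1/\tau]$ and the probability that $\tau$ is below a given
constant are $o(1)$. Define
\[
D_j(\alpha)=\E\,\delta_j(\tau,\alpha\tau).
\]
This is the new information per symbol that Receiver $j$ would get if it were
also handed the stream at rate $\alpha$. It is nonincreasing in $\alpha$.

\begin{lem}\label{lem:avg}
Let $0\le\rho<1$ and $\alpha>0$, and let $f:(0,\infty)\to[0,C]$ be measurable.
Then
\begin{align}
\E\left[\frac1\tau\int_{\rho\tau}^{\tau}f(t)\,dt\right]
&=(1-\rho)\,\E f(\tau)+o(1),\label{eq:avg1}\\
\E\left[\frac{h_j(\tau,\alpha\tau)-h_j(\rho\tau,\alpha\tau)}{\tau}\right]
&=\int_\rho^1D_j(\alpha/u)\,du+o(1).\label{eq:avg2}
\end{align}
\end{lem}

\begin{proof}
For $0<u\le1$, the laws of $u\tau$ and $\tau$ are within total variation
distance $\ln(1/u)/T$. Hence $|\E f(u\tau)-\E f(\tau)|\le C\ln(1/u)/T$.
Integrating over $u\in(\rho,1]$ gives \eqref{eq:avg1}, with error at most $C/T$.
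For \eqref{eq:avg2}, apply the same estimate for each $u$ to the function
$t\mapsto\delta_j(t,\alpha t/u)$, and integrate.
\end{proof}

The next lemma turns the infinitely many deadlines of a receiver into one
inequality.

\begin{lem}\label{lem:key}
For every $j$,
\[
\frac{D_j(r_j)}{r_j}-\int_{r_j}^\infty\frac{D_j(\beta)}{\beta^2}\,d\beta
\ge\theta-o(1).
\]
In particular, $D_j(r_j)\ge\theta r_j-o(1)$.
\end{lem}

\begin{proof}
Drop the index $j$, and put
\[
\Psi(\alpha)=\int_0^1D(\alpha/u)\,du
=\alpha\int_\alpha^\infty\frac{D(\beta)}{\beta^2}\,d\beta .
\]
By \eqref{eq:fano}, and by \eqref{eq:avg2} with $\rho=0$, we have
$\Psi(r)-\Psi(\lambda r)\ge\theta(\lambda-1)r-o(1)$. Since $D$ is nonincreasing,
\begin{align*}
\Psi(r)-\Psi(\lambda r)
&=\lambda r\int_r^{\lambda r}\frac{D(\beta)}{\beta^2}\,d\beta
-(\lambda-1)r\int_r^\infty\frac{D(\beta)}{\beta^2}\,d\beta\\
&\le(\lambda-1)D(r)-(\lambda-1)r\int_r^\infty\frac{D(\beta)}{\beta^2}\,d\beta .
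\end{align*}
Now divide by $(\lambda-1)r$.
\end{proof}

\section{The Two Receiver Setting}\label{sec:two}

In this section no ordering between the two channels is assumed. We number the
receivers so that $r_1\le r_2$.

\begin{thm}\label{thm:two}
Consider a discrete channel with two receivers, and let $\rho=r_1/r_2\le1$. The
pair $(r_1,r_2)$ is achievable if and only if
\begin{align}
r_2&\le I(X;Y_2),\label{eq:two1}\\
r_1&\le I(X;Y_1)-(1-\rho)\,I(X;Y_1|U),\label{eq:two2}\\
r_2&\le I(X;Y_1)+(1-\rho)\bigl(I(X;Y_2|U)-I(X;Y_1|U)\bigr)\label{eq:two3}
\end{align}
for some $U\to X\to(Y_1,Y_2)$, where $U$ takes at most $|\mathcal X|+2$ values.
\end{thm}

\begin{proof}[Proof of achievability]
Let $R_0=\max(r_2-I(X;Y_2|U),0)$. Using \eqref{eq:two2} if $R_0=0$ and
\eqref{eq:two3} otherwise, we get
\begin{equation}\label{eq:R0}
r_1\le I(X;Y_1)-(1-\rho)\bigl(R_0+I(X;Y_1|U)\bigr).
\end{equation}
Fix $0<\theta<1$. Let $\mathcal C$ be a random superposition codebook of length
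$n$ for the law of $(U,X)$, with $\lceil2^{n\theta R_0}\rceil$ cloud centres
and $\lceil2^{n\theta(r_2-R_0)}\rceil$ codewords in each cloud. Let $X^n$ be a
uniformly chosen codeword, and let $U^n$ be its centre. Without conditioning on
$\mathcal C$, the pairs $(U_t,X_t)$ are independent copies of $(U,X)$. So
$I(X^n;Y_1^n)=nI(X;Y_1)$.

The total rate $\theta r_2$ is less than $I(X;Y_2)$. The rate inside a cloud is
less than $I(X;Y_2|U)$, unless each cloud has only one codeword. By the standard
analysis of superposition coding \cite[Chapters 5 and 8]{ek}, both indices of
the codeword can be recovered from $(\mathcal C,Y_2^n)$ with error probability
tending to zero. Hence
\[
I(X^n;Y_2^n|\mathcal C)\ge n\theta r_2-o(n).
\]
For Receiver 1, revealing the cloud index and using \eqref{eq:mono} gives
\[
I(X^n;Y_1^n|\mathcal C)\le nR_0+1+I(X^n;Y_1^n|U^n)=nR_0+1+nI(X;Y_1|U).
\]

We let the slow layer choose the codebook, and the fast layer choose the
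codeword. That is, we apply Theorem~\ref{thm:code} to the $n$-fold channel with
rates and speeds $(nr_1,nr_2)$. The initial variable of the chain is constant,
and the two layer variables are $\mathcal C$ and $X^n$. The sum \eqref{eq:code}
for Receiver 2 is at least $\theta-o(1)$ as $n\to\infty$. For Receiver 1 it is
\[
\frac{I(\mathcal C;Y_1^n)}{nr_1}+\frac{I(X^n;Y_1^n|\mathcal C)}{nr_2}
=\frac{nI(X;Y_1)-(1-\rho)I(X^n;Y_1^n|\mathcal C)}{nr_1}\ge1-\frac1{nr_1},
\]
by \eqref{eq:R0}. Let $n\to\infty$, and then $\theta\to1$.
\end{proof}

\begin{proof}[Proof of converse]
Consider the law of $X$ together with the numbers $I(X;Y_1|U)$ and
$I(X;Y_2|U)$. As $(U,X)$ varies, this point ranges over the convex hull of a
compact set in dimension $|\mathcal X|+1$. The hull is compact, and
Carath\'eodory's theorem gives the bound on the alphabet of $U$. So in the
setting of Section~\ref{sec:tools} it suffices to find an arbitrary $U$ that
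satisfies the three inequalities up to $o(1)$, with their left sides multiplied
by $\theta$.

If $\rho=1$, take $X=X_{\lceil\tau\rceil}$. Then
$I(X;Y_j)\ge D_j(r_j)\ge\theta r_j-o(1)$, which is all that is needed. Assume
from now on that $\rho<1$.

For a fixed value of $\tau$, look at the window between the two deadlines for
the prefix $M^{r_1\tau}$:
\[
W=\{i\in\mathbb N:\ \rho\tau<i\le\tau\},\quad
Z=(Q,M^{r_1\tau},Y_2^{\rho\tau}),\quad A_j=I(X_W;Y_{j,W}|Z).
\]
For $i\in W$, let $G_i$ consist of $Z$, the outputs of Receiver 1 at the times in
$W$ before $i$, and the outputs of Receiver 2 at the times in $W$ after $i$.
Replace the outputs of Receiver 2 in $A_2$ by those of Receiver 1, one at a time
from left to right. This telescoping, a form of the Csisz\'ar sum identity, gives
\begin{equation}\label{eq:tele1}
A_2-A_1=\sum_{i\in W}\bigl(I(X_i;Y_{2,i}|G_i)-I(X_i;Y_{1,i}|G_i)\bigr).
\end{equation}
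The chain rule and \eqref{eq:mono} give
\begin{equation}\label{eq:tele2}
A_1\ge\sum_{i\in W}I(X_i;Y_{1,i}|G_i),\qquad
A_2\le\sum_{i\in W}I(X_i;Y_{2,i}).
\end{equation}

Now let $\tau$ be random, and put $w=\E[|W|/\tau]=1-\rho+o(1)$. Let
$(\sigma,J)$ be independent of the code, the data and the noise, with the law
defined by
\[
\E\,g(\sigma,J)=\frac1w\,\E\Bigl[\frac1\tau\sum_{i\in W}g(\tau,i)\Bigr]
\]
for bounded measurable $g$. Set $X=X_J$, $Y_j=Y_{j,J}$ and $U=(\sigma,J,G_J)$,
where $G_J$ is formed with $\sigma$ in place of $\tau$. Then
$U\to X\to(Y_1,Y_2)$. Write $a_j=\E[A_j/\tau]$. Equations \eqref{eq:tele1} and
\eqref{eq:tele2} become
\begin{equation}\label{eq:single}
\begin{gathered}
a_2-a_1=w\bigl(I(X;Y_2|U)-I(X;Y_1|U)\bigr),\\
a_1\ge wI(X;Y_1|U),\qquad a_2\le wI(X;Y_2).
\end{gathered}
\end{equation}

It remains to bound $a_2$ from below and $a_1$ from above. By the chain rule,
$A_2=h_2(\lfloor\tau\rfloor,r_1\tau)-h_2(\lfloor\rho\tau\rfloor,r_1\tau)$. We
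have $r_1/u\le r_2$ for $u\ge\rho$. So \eqref{eq:avg2} and Lemma~\ref{lem:key}
give
\begin{equation}\label{eq:a2}
a_2\ge(1-\rho)D_2(r_2)-o(1)\ge\theta(r_2-r_1)-o(1).
\end{equation}
Next, let $f(t)=I(X_{\lceil t\rceil};Y_{1,\lceil t\rceil})$. By \eqref{eq:mono},
removing $Y_2^{\rho\tau}$ from $Z$ cannot decrease $A_1$. Hence, for large
$\tau$, \eqref{eq:fano} gives
\[
A_1\le h_1(\tau,r_1\tau)\le h_1(\tau,0)-\theta r_1\tau+1
\le\int_0^\tau f(t)\,dt-\theta r_1\tau+1 .
\]
By \eqref{eq:avg1}, both $\E[\tau^{-1}\int_0^\tau f]$ and $\E f(J)$ equal
$\E f(\tau)+o(1)$. Also $\E f(J)=I(X;Y_1|J)\le I(X;Y_1)$. Therefore
\begin{equation}\label{eq:a1}
a_1\le I(X;Y_1)-\theta r_1+o(1).
\end{equation}
Substituting \eqref{eq:a2} and \eqref{eq:a1} in the three relations of
\eqref{eq:single} gives the required forms of \eqref{eq:two3}, \eqref{eq:two2}
and \eqref{eq:two1}, respectively.
\end{proof}

\begin{rem*}
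If $\rho$ is replaced by $0$, the inequalities read $r_2\le I(X;Y_2)$,
$r_1\le I(U;Y_1)$ and $r_2\le I(U;Y_1)+I(X;Y_2|U)$. This is the block region of
K\"orner and Marton \cite{km}. The sequential constraint thus has a single
effect: their auxiliary variable is forced to reveal $X$ completely for a
fraction $r_1/r_2$ of the time.
\end{rem*}

For erasure networks the auxiliary variable can be eliminated.

\begin{cor}\label{cor:two}
In an erasure network with two receivers and $d$ transmitters, a pair with
$\rho=r_1/r_2\le1$ is achievable if and only if $r_2\le\Sigma(\bc_2)$ and some
$\bq\in[0,1]^d$ satisfies
\[
r_1\le\Sigma(\bc_1)-(1-\rho)\,\bq\cdot\bc_1,\qquad
r_2\le\Sigma(\bc_1)+(1-\rho)\,\bq\cdot(\bc_2-\bc_1).
\]
\end{cor}

\begin{proof}
For sufficiency, take $X$ uniform, and obtain $U$ by erasing each $X^{(k)}$
independently with probability $q_k$. For necessity, put
$q_k=H(X^{(k)}|U,Y_1^{(<k)},Y_2^{(>k)})$. The arguments for \eqref{eq:tele1} and
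\eqref{eq:tele2}, run over transmitters instead of times, give
\[
I(X;Y_2|U)-I(X;Y_1|U)=\bq\cdot(\bc_2-\bc_1),\qquad
I(X;Y_1|U)\ge\bq\cdot\bc_1 .
\]
Finally, $I(X;Y_j)\le\Sigma(\bc_j)$.
\end{proof}

\begin{example}\label{ex:li}
Let $\bc_1=(\frac34,0)$ and $\bc_2=(\frac12,\frac12)$. Li
\cite[Example 13]{li} constructed a code with rates $(\frac12,1)$, and showed
that his superposition codes cannot reach them. Here $\bq=(0,1)$ is the best
choice, so the region for $r_1\le r_2$ is
\[
r_1\le\frac34,\qquad r_2\le1,\qquad r_2+\frac{r_1}{2r_2}\le\frac54 .
\]
At $r_2=1$ this forces $r_1\le\frac12$. His code is therefore optimal.
\end{example}

\section{Degraded Channels and Laminar Networks}\label{sec:ordered}

We now allow any number of receivers, and treat two classes in which the
condition of Theorem~\ref{thm:code} is also necessary.

\subsection{Degraded channels}

Suppose that Receiver $j$ is a degraded version of Receiver $j+1$ for every
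$j<L$. As noted in Section~\ref{sec:form}, it is enough to consider
$r_1\le\dots\le r_L$.

\begin{thm}\label{thm:deg}
Let $r_1\le\dots\le r_L$. On a degraded discrete channel, $\br$ is achievable if
and only if there is a finite-valued Markov chain $U_0\to U_1\to\dots\to U_L=X$,
with $U_0$ constant, such that
\begin{equation}\label{eq:deg}
\sum_{m=j}^L\frac{I(U_m;Y_j|U_{m-1})}{r_m}\ge1\quad\text{for all }j.
\end{equation}
On a Gaussian channel with $\nu_1\ge\dots\ge\nu_L$, it is achievable if and only
if there are $P\ge P_0\ge P_1\ge\dots\ge P_L=0$ such that
\begin{equation}\label{eq:gauss}
\sum_{m=j}^L\frac1{2r_m}\log\frac{P_{m-1}+\nu_j}{P_m+\nu_j}\ge1
\quad\text{for all }j.
\end{equation}
\end{thm}

\begin{proof}[Proof of achievability]
Use Theorem~\ref{thm:code} with $\alpha_m=r_m$. In the Gaussian case, take
$U_0=0$ and independent increments $U_m-U_{m-1}\sim\mathcal N(0,P_{m-1}-P_m)$.
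\end{proof}

\begin{proof}[Proof of converse]
We may assume that $X\to Y_L\to\dots\to Y_1$ at each time. In the setting of
Section~\ref{sec:tools}, let $i=\lceil\tau\rceil$, $X=X_i$, $Y_j=Y_{j,i}$, and
\[
U_m=\bigl(\tau,\,Q,\,M^{r_{m+1}\tau},\,Y_1^{i-1},\dots,Y_{m+1}^{i-1}\bigr)
\quad\text{for }1\le m<L.
\]
These variables are nested, so they form a Markov chain of the required kind.
Given $\tau$ and $Y_j^{i-1}$, the past outputs of the weaker receivers are
independent of $(Q,M,X,Y_j)$. Together with \eqref{eq:mono}, this gives
\begin{align*}
I(X;Y_j|U_{j-1})&\ge D_j(r_j),\\
I(X;Y_j|U_m)&\le D_j(\beta)\quad\text{for $j\le m<L$ and }\beta\le r_{m+1}.
\end{align*}
We have $I(U_m;Y_j|U_{m-1})=I(X;Y_j|U_{m-1})-I(X;Y_j|U_m)$. Summing by parts,
the left side of \eqref{eq:deg} equals
\begin{equation}\label{eq:parts}
\frac{I(X;Y_j|U_{j-1})}{r_j}
-\sum_{m=j}^{L-1}I(X;Y_j|U_m)\int_{r_m}^{r_{m+1}}\frac{d\beta}{\beta^2}.
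\end{equation}
By Lemma~\ref{lem:key}, this is at least $\theta-o(1)$.

In the discrete case, the law of $X$ and the numbers $I(X;Y_j|U_m)$ for
$1\le m<L$ are averages over the value of $U_1$. By Carath\'eodory's theorem, we
can preserve them while replacing the law of $U_1$ by one with at most
$|\mathcal X|+L^2$ atoms, keeping the conditional laws given $U_1$. Do the same
for $U_2$ given each value of $U_1$, and so on. The alphabets are now bounded,
and compactness allows us to let $T\to\infty$ and $\theta\to1$.

In the Gaussian case we follow Bergmans \cite{berg}. For $0\le m<L$, define $P_m$
by $I(X;Y_{m+1}|U_m)=\frac12\log(1+P_m/\nu_{m+1})$. Then $P_0\le P$. The
conditional entropy power inequality gives
\[
I(X;Y_j|U_m)\ge\tfrac12\log(1+P_m/\nu_j)\quad\text{for }j\le m<L .
\]
The case $j=m$, together with $I(X;Y_m|U_m)\le I(X;Y_m|U_{m-1})$, shows that
$P_m\le P_{m-1}$. Substituting in \eqref{eq:parts} shows that the left side of
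\eqref{eq:gauss} is at least $\theta-o(1)$. Compactness again finishes the proof.
\end{proof}

\subsection{Laminar erasure networks}

\begin{defn}[laminar network]
An erasure network is \emph{laminar} if any two of its capacity vectors are
either comparable coordinatewise or have disjoint supports.
\end{defn}

An on-off network is laminar when the sets of transmitters heard by any two
receivers are nested or disjoint. The class contains single transmitter networks
and one-or-all networks. So the next theorem contains the optimality statements
of \cite[Theorems 7 and 19]{li}, the former for finitely many receivers.

\begin{thm}\label{thm:lam}
Consider a laminar erasure network, and let $\alpha_1<\dots<\alpha_p$ be the
distinct entries of $\br$. Then $\br$ is achievable if and only if there are
$\pi_{km}\ge0$, with $\sum_m\pi_{km}\le1$ for each $k$, such that
\begin{equation}\label{eq:lam}
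\sum_{k=1}^dc_{jk}\sum_{m:\,\alpha_m\ge r_j}\frac{\pi_{km}}{\alpha_m}\ge1
\quad\text{for all }j.
\end{equation}
In particular, the superposition MRS codes of \cite{li} are optimal on every
laminar network.
\end{thm}

\begin{proof}[Proof of achievability]
Increase the $\pi_{km}$ until $\sum_m\pi_{km}=1$. Let $U_0$ give Transmitter $k$
the label $m$ with probability $\pi_{km}$. Let $X$ be uniform and independent of
$U_0$, and let $U_m$ consist of $U_0$ and the bits with labels at most $m$. Then
$I(U_m;Y_j|U_{m-1})=\sum_kc_{jk}\pi_{km}$, and Theorem~\ref{thm:code} applies.

For the last statement, put $g_k(\alpha)=\sum_{m:\alpha_m\ge\alpha}\pi_{km}/\alpha_m$.
This function is bounded, nonincreasing and left continuous, with integral $1$.
Now \eqref{eq:lam} says that $\bc_j\cdot g(r_j)\ge1$, which is the condition of
\cite[Theorem 12]{li} for achievability by superposition MRS codes.
\end{proof}

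\begin{proof}[Proof of converse]
Raise each $r_j$ to $\max\{r_i:\bc_i\le\bc_j\}$. This preserves achievability,
keeps the rates among $\alpha_1,\dots,\alpha_p$, and can only strengthen
\eqref{eq:lam}. So we assume that $\bc_i\le\bc_j$ implies $r_i\le r_j$.

In the setting of Section~\ref{sec:tools}, let $t=\lceil\tau\rceil$ and
\[
\eta_{jk}(\alpha)=H\bigl(X_t^{(k)}\,\big|\,
\tau,Q,M^{\alpha\tau},Y_j^{t-1},Y_{j,t}^{(<k)}\bigr)\in[0,1].
\]
The chain rule over the transmitters gives $D_j=\sum_kc_{jk}\eta_{jk}$. Each
$\eta_{jk}$ is nonincreasing. If $\bc_i\le\bc_j$, then $\eta_{ik}\ge\eta_{jk}$ by
data processing.

We combine these functions into one function for each transmitter:
\[
F_k(\alpha)=\min\{\eta_{ik}(\alpha):\ c_{ik}>0,\ r_i<\alpha\},
\]
where the minimum of the empty set is $1$. The function $F_k$ is nonincreasing.
If $c_{jk}>0$, then
\begin{equation}\label{eq:F}
F_k(r_j)\ge\eta_{jk}(r_j),\qquad
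F_k(\beta)\le\eta_{jk}(\beta)\quad\text{for }\beta>r_j .
\end{equation}
The second inequality holds by definition. For the first, suppose that $c_{ik}>0$
and $r_i<r_j$. The supports of $\bc_i$ and $\bc_j$ meet, so the two vectors are
comparable. Since $r_i<r_j$, we must have $\bc_i\le\bc_j$, and so
$\eta_{ik}\ge\eta_{jk}$.

Set $\pi_{km}=F_k(\alpha_m)-F_k(\alpha_{m+1})$ for $m<p$, and
$\pi_{kp}=F_k(\alpha_p)$. These numbers are nonnegative, and their sum is at most
$1$. If $r_j=\alpha_l$ and $c_{jk}>0$, then \eqref{eq:F} gives
\begin{align*}
\sum_{m=l}^p\frac{\pi_{km}}{\alpha_m}
&=\frac{F_k(\alpha_l)}{\alpha_l}
-\sum_{m=l}^{p-1}F_k(\alpha_{m+1})\int_{\alpha_m}^{\alpha_{m+1}}\frac{d\beta}{\beta^2}\\
&\ge\frac{\eta_{jk}(r_j)}{r_j}
-\int_{r_j}^\infty\frac{\eta_{jk}(\beta)}{\beta^2}\,d\beta .
\end{align*}
Multiply by $c_{jk}$ and sum over $k$. By Lemma~\ref{lem:key}, the left side of
\eqref{eq:lam} is at least $\theta-o(1)$. Take a limit point of $(\pi_{km})$ as
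$T\to\infty$ and $\theta\to1$.
\end{proof}

\begin{rem*}
The hypothesis cannot be dropped. In Example~\ref{ex:li}, one pair of
incomparable vectors with overlapping supports makes superposition MRS codes
suboptimal.
\end{rem*}

\section{The Worst-case Cost}\label{sec:cost}

We return to the question of the introduction. The answer is expressed through
online bidding, in which a player makes increasing bids until one of them
reaches an unknown threshold, and pays for all of them.

\begin{defn}[bidding ratio]
Let $R=\{\alpha_1<\dots<\alpha_p\}\subset(0,\infty)$, and put $\alpha_0=0$. A
\emph{bid set} is a subset $B\subseteq R$ containing $\alpha_p$. Let
$\mathrm{cost}_l(B)$ be the sum of its elements, in increasing order, up to and
including the first that is at least $\alpha_l$. The \emph{bidding ratio} is
\[
\kappa(R)=\min\ \max_{1\le l\le p}\frac{\E\,\mathrm{cost}_l(B)}{\alpha_l},
\]
where the minimum is over all distributions of the bid set $B$.
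\end{defn}

As in \cite{ckny}, we describe bids by the intervals $[i,m]$ of indices that
they cover. The following lemma recovers a random bid set from a fractional
cover.

\begin{lem}\label{lem:bid}
Suppose that $\kappa>0$ and $y_{im}\ge0$, for $1\le i\le m\le p$, satisfy
\[
\sum_{m\ge i}y_{im}\le\alpha_i-\alpha_{i-1}\ \text{ for all }i,\qquad
\kappa\sum_{i\le l\le m}\frac{y_{im}}{\alpha_m}\ge1\ \text{ for all }l.
\]
Then $\kappa\ge\kappa(R)$.
\end{lem}

\begin{proof}
The weights $\kappa y_{im}/\alpha_m$ form a fractional cover of $\{1,\dots,p\}$ by
intervals. The incidence matrix of points and intervals is totally unimodular,
so the polyhedron of fractional covers has integral vertices. Hence there is a
random cover that contains $[i,m]$ with probability at most
$\kappa y_{im}/\alpha_m$. Delete intervals until the cover is minimal. Its left
endpoints and its right endpoints are then in the same order.

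Let $B$ be the set of $\alpha_m$ for which $m$ is a right endpoint. The first
interval with right endpoint at least $l$ contains $l$. So every bid counted in
$\mathrm{cost}_l(B)$ comes from an interval $[i,m]$ with $i\le l$. Therefore
$\E\,\mathrm{cost}_l(B)\le\kappa\sum_{i\le l}\sum_{m\ge i}y_{im}\le\kappa\alpha_l$.
\end{proof}

\begin{thm}\label{thm:cost}
Let $R=\{\alpha_1<\dots<\alpha_p\}\subset(0,\infty)$.
\begin{enumerate}
\item[(a)] On any discrete or Gaussian channel, if $\br$ is block achievable and
its entries lie in $R$, then $\br/\kappa(R)$ is achievable.
\item[(b)] There is an on-off erasure network with $p$ nested receivers on which
$\br=(\alpha_1,\dots,\alpha_p)$ is block achievable, but $\br/\kappa$ is not
achievable for any $0<\kappa<\kappa(R)$.
\item[(c)] For every $0<\kappa<\kappa(R)$, there is a Gaussian channel on which
some multiple $\br$ of $(\alpha_1,\dots,\alpha_p)$ is block achievable, but
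$\br/\kappa$ is not achievable.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (a)]
Let $\kappa=\kappa(R)$, and let $B$ be an optimal random bid set. For $i\le m$,
let $z_{im}$ be the probability that $\alpha_{i-1}$ and $\alpha_m$ are consecutive
elements of $B\cup\{0\}$. For every $l$,
\begin{equation}\label{eq:z}
\sum_{i\le l\le m}z_{im}=1,\qquad
\sum_{i\le l}\sum_{m\ge i}z_{im}\alpha_m=\E\,\mathrm{cost}_l(B)\le\kappa\alpha_l .
\end{equation}

Fix $0<\theta<1$. Choose $\epsilon<1/2$ with $1-H(\epsilon)\ge\theta$ and
$\epsilon\le(1-\theta)\alpha_1$. For large $n$, take a code that makes $\br$
$\epsilon$-admissible at time $n$. We use it as an inner code, which turns $n$
channel uses into one use of a new discrete channel. The input $X'$ of that
channel is the string of the first $\lceil n\alpha_p\rceil$ data bits. Its output
$Y'_j$ is Receiver $j$'s estimate of that string. The remaining data bits and the
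randomness of the inner code are drawn afresh for each use, as part of the
common randomness. We take $X'$ uniform, which also preserves the power
constraint in the Gaussian case.

From the beginning of $X'$, cut consecutive pieces $S_{im}$ in order of
increasing $i$, with lengths
\[
\ell_{im}=\lfloor\theta nz_{im}\alpha_m/\kappa\rfloor .
\]
By \eqref{eq:z}, the pieces with $i\le l$ lie among the first
$\theta n\alpha_l\le n(\alpha_l-\epsilon)$ bits. Let $U_m$ consist of all pieces
$S_{im'}$ with $m'\le m$. If $r_j=\alpha_l$ and $m\ge l$, Fano's inequality gives
$I(U_m;Y'_j|U_{m-1})\ge\theta\sum_{i\le l}\ell_{im}$.

Apply Theorem~\ref{thm:code} to the new channel, with speeds $n\alpha_m/\kappa$
and rates $n\br/\kappa$. By \eqref{eq:z}, the sum for Receiver $j$ is at least
\[
\theta\sum_{i\le l\le m}\frac{\kappa\,\ell_{im}}{n\alpha_m}\ge\theta^2-O(1/n).
\]
Thus $(\theta^2-O(1/n))\br/\kappa$ is achievable on the original channel. Let
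$n\to\infty$ and $\theta\to1$.
\end{proof}

\begin{proof}[Proof of (b)]
Let Transmitter $i$ reach Receivers $i,\dots,p$ with capacity
$w_i=\alpha_i-\alpha_{i-1}$, and no other receiver. If $w_i>1$, split it into
several transmitters of equal capacity, and average their coefficients in
\eqref{eq:lam}.

The vector $\br$ is block achievable: Transmitter $i$ sends the $i$th consecutive
segment of the data, of length $Nw_i-o(N)$, with an erasure code. The network is
laminar. If $\br/\kappa$ is achievable, Theorem~\ref{thm:lam} gives coefficients
$\pi_{im}$ for which $y_{im}=w_i\pi_{im}$ satisfies the hypotheses of
Lemma~\ref{lem:bid}. Hence $\kappa\ge\kappa(R)$.
\end{proof}

\begin{proof}[Proof of (c)]
For a large number $a$, let $P=1$ and $\nu_l=2^{-2a\alpha_l}$. Use a Gaussian
superposition block code in which the layers after the $m$th have total power
$\nu_m$, for $m<p$. Its $m$th layer reaches Receivers $m,\dots,p$ at a rate of at
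least $a(\alpha_m-\alpha_{m-1})-\frac12$. So $\br=a'(\alpha_1,\dots,\alpha_p)$ is
block achievable, where $a'=a-p/(2\alpha_1)$.

Suppose that $\br/\kappa$ is achievable. Write the powers in
Theorem~\ref{thm:deg} as $P_m=2^{-2a\gamma_m}$, with
$0\le\gamma_0\le\dots\le\gamma_p=\infty$. Let $y_{im}$ be the length of
$[\alpha_{i-1},\alpha_i]\cap[\gamma_{m-1},\gamma_m]$, so that
$\sum_my_{im}\le\alpha_i-\alpha_{i-1}$. A sum of two nonnegative numbers lies
between the larger one and twice the larger one. Hence
\begin{align*}
\frac12\log\frac{P_{m-1}+\nu_l}{P_m+\nu_l}
&\le a\bigl(\min(\gamma_m,\alpha_l)-\min(\gamma_{m-1},\alpha_l)\bigr)+\frac12\\
&=a\sum_{i\le l}y_{im}+\frac12 .
\end{align*}
Now \eqref{eq:gauss}, with the rates $a'\alpha_m/\kappa$, gives
$\kappa\sum_{i\le l\le m}y_{im}/\alpha_m\ge1-O(1/a)$ for every $l$. By
Lemma~\ref{lem:bid}, $\kappa\ge(1-O(1/a))\kappa(R)$. This is false when $a$ is
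large.
\end{proof}

\begin{cor}
On any discrete or Gaussian channel, if $\br$ is block achievable, then $\br/e$
is achievable. If $\br$ has at most two distinct entries, then $\frac34\br$ is
achievable. Neither constant can be improved, even within the class of on-off
erasure networks or the class of Gaussian channels.
\end{cor}

\begin{proof}
By \cite[Theorem 4]{ckny}, $\kappa(R)\le e$ for every finite $R$, and
$\sup_n\kappa(\{1,\dots,n\})=e$. For $R=\{\rho,1\}$ there are only two bid sets.
If $\{1\}$ is chosen with probability $q$, the two ratios are $q/\rho+1-q$ and
$1+(1-q)\rho$. The first increases in $q$, the second decreases, and they meet at
\[
\kappa(\{\rho,1\})=\frac1{1-\rho+\rho^2}.
\]
This is at most $4/3$, with equality at $\rho=1/2$. Since $\kappa$ is unchanged
when $R$ is scaled, Theorem~\ref{thm:cost} gives the result.
\end{proof}

\begin{rem*}
With a single erasure transmitter, the sequential and block regions coincide
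\cite[Section 3]{li}. Part (c) shows that this depends on the erasure channel.
A single transmitter on a Gaussian channel can lose a factor arbitrarily close
to $e$.
\end{rem*}

\section{Conclusion and Discussions}

We have found the achievable region of multi-rate sequential data transmission
for discrete channels with two receivers, for degraded discrete channels and
Gaussian channels, and for laminar erasure networks. Each converse starts from
Lemma~\ref{lem:key}, and each region is attained by a layered code, applied to
blocks of channel uses in the two receiver case.

Outside these classes, Theorem~\ref{thm:cost} reduces the sequential problem to
the block problem up to a factor $e$, whatever the numbers of transmitters and
receivers. The reduction uses the block code only as an inner code. Any
multilevel diversity code can therefore be turned into a code for streaming.

Two questions are left open. The networks that force a loss near $e$ use many
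transmitters, and we do not know the worst-case loss for erasure networks with a
fixed number $d\ge2$ of transmitters. Also, our blocks grow with time, so the
decoded prefix may lag behind its target by an amount that is sublinear but
unbounded. It would be useful to know how small this lag can be at a boundary
point of the region.

\end{document}
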